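# Diffusion LMS without negative transfer in multitask networks: a small step-size analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the nodes of a network have different optimum vectors, diffusion LMS trades variance for bias, and is known to pay off if the tasks are close. We show that the closeness condition can be removed by changing only the combination step. We assume fixed tasks, independent data with finite moments, symmetric noise, and a step size below a threshold that does not depend on the tasks. For filter length $L\ge3$, an explicit one-hop rule gives every node, for every configuration of the tasks, a steady-state mean-square deviation (MSD) strictly below that of non-cooperative LMS with the same step size. The admissible amount of cooperation has the sharp threshold $1/2-1/L$. These results follow from an MSD formula for combination steps that derive from a smooth potential. In this class, no cooperating node has such a guarantee if $L\le2$. Finally, for $N$ nodes, $L\ge8$ and a known common noise variance, we construct a rule that keeps the guarantee and matches the best clustering of the tasks up to a fraction $O(\log(NL)/L)$ of the non-cooperative MSD. This last rule needs network-wide forwarding and is not computationally efficient.**

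## I. INTRODUCTION

Diffusion LMS lets the nodes of a network improve their estimates by averaging them with those of their neighbors [1]. Chen and Richard [2] analyzed what happens when the nodes do not share the same optimum. Averaging then causes a bias that is linear in the differences between the tasks, so that cooperation may be either better or much worse than working alone. They suggested re-weighting strategies as a remedy.

Many remedies have since been studied. Weights that decrease as the inverse square of the distance between estimates were proposed in [3], [4], and clustering by hypothesis tests was analyzed for separated tasks in [5]. Other methods regularize over a known or learned task graph [6], [7]. Recent sufficient conditions for cooperation to beat independent learning still restrict the tasks [8]. Running several strategies in parallel and combining them matches the best one, according to an analysis based on independence approximations [9]. In federated and batch settings, adaptation to unknown heterogeneity has been established at the level of rates [10]–[12]. To our knowledge, no diffusion strategy has been proved to be strictly better than non-cooperative LMS at every node and for all tasks.

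The closest results come from shrinkage estimation. A Gaussian mean estimate can be uniformly improved in dimension three or more [13], a fact tied to superharmonic functions and to the transience of diffusions [14], [15]. An estimate can thus be safely shrunk toward an independent, possibly biased one [16], [17]. Shrinkage has also been applied to a single RLS or Kalman filter [18]. These results do not cover a diffusion network. There, the combined estimate is fed back at each iteration, the estimates of the neighbors contain the past data of the node, and the iterates are not Gaussian.

The purpose of this paper is to establish uniform improvement inside this feedback loop. Under the assumptions of Section III and for small step sizes, we obtain:

- a formula for the MSD of each node under nonlinear re-weighting by a potential (Theorem 3);
- for $L\ge3$, a one-hop rule from which every node benefits for all tasks, with a sharp threshold on its coefficients (Theorem 4);
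- for $L\le2$, the impossibility of this property for any potential (Theorem 5);
- for $L\ge8$, a known common noise variance and network-wide forwarding, an oracle inequality with leading constant one that holds together with the guarantee at each node (Theorem 6).

The main difficulty is uniformity in the tasks. For a fixed step size, the gain vanishes as the tasks move apart, so the usual small step-size approximation [19] cannot determine its sign. Our error term vanishes at the same rate as the gain.

## II. DIFFUSION LMS AND RE-WEIGHTING RULES

Consider a connected network of $N\ge2$ nodes. Node $k$ observes

$$d_k(n)=x_k^\top(n)w_k^*+z_k(n),\tag{1}$$

where the tasks $w_k^*\in\mathbb R^L$ are arbitrary. We write $\ell\sim k$ if $\ell\ne k$ is linked to $k$. The adapt-then-combine (ATC) diffusion LMS without measurement exchange is

$$\psi_k(n)=w_k(n)+\mu\,x_k(n)\big(d_k(n)-x_k^\top(n)w_k(n)\big),\tag{2}$$

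$$w_k(n+1)=\psi_k(n)+\sum_{\ell\sim k}a_{\ell k}(n)\big(\psi_\ell(n)-\psi_k(n)\big).\tag{3}$$

Fix $\varepsilon>0$ and a coefficient $\beta_{k\ell}=\beta_{\ell k}>0$ for each link. For regressors whose covariance is a multiple of the identity, we propose the weights

$$a_{\ell k}(n)=\frac{\beta_{k\ell}\,q_k(n)}{\varepsilon\mu+\|\psi_\ell(n)-\psi_k(n)\|^2},\qquad q_k(n)=\min\{\|\psi_k(n)-w_k(n)\|^2,\ \mu^{3/2}\}.\tag{4}$$

This is a damped and regularized relative of the rules in [3], [4]. It uses no knowledge of the tasks or of the noise levels, and no additional communication. Since $a_{\ell k}(n)\le\beta_{k\ell}\sqrt\mu/\varepsilon$, step (3) is a convex combination for small $\mu$.

We analyze a larger class of rules, which also covers arbitrary covariances. A *potential* is a smooth function $\phi$ of $u=(u_1,\dots,u_N)\in\mathbb R^{NL}$ whose derivatives of each order $j\ge1$ are bounded. Let $\nabla_k$ and $\Delta_k$ be the gradient and the Laplacian with respect to $u_k$. The combination step associated with $\phi$ is

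$$w_k(n+1)=\psi_k(n)+\frac{q_k(n)}{2\sqrt\mu}\,\Pi_k(n)\,\nabla_k\phi\big(\psi(n)/\sqrt\mu\big).\tag{5}$$

Here $\psi(n)$ stacks the $\psi_\ell(n)$, and $\Pi_k(n)$ is the orthogonal projector onto the span of $x_k(n)$. If $E\{x_kx_k^\top\}$ is a multiple of the identity, we also allow $\Pi_k(n)=I_L/L$. With the latter choice, (3)–(4) is exactly (5) for the *inverse-square potential*

$$\phi(u)=-L\sum_{\text{links }\{k,\ell\}}\beta_{k\ell}\log\big(\varepsilon+\|u_k-u_\ell\|^2\big).\tag{6}$$

To allow forwarding over several hops, node $k$ may replace $\psi_\ell(n)$, $\ell\neq k$, in the argument of $\nabla_k\phi$ by $\psi_\ell(n-\tau_{k\ell})$. The delays $\tau_{k\ell}\ge0$ are fixed, and $\psi_\ell(m)=w_\ell(0)$ for $m<0$.

We shall compare $\zeta_k(n)=E\|w_k(n)-w_k^*\|^2$ with $\zeta_k^{\rm nc}$, the exact steady-state MSD of non-cooperative LMS ($\phi=0$) with the same step size.

## III. PERFORMANCE ANALYSIS OF RE-WEIGHTED DIFFUSION LMS FOR MULTITASK NETWORKS

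The following assumption is in force throughout the paper.

**Independence assumption.** The pairs $(x_k(n),z_k(n))$ are independent over $k$ and $n$, identically distributed over $n$, and have finite moments of all orders. The matrix $R_k=E\{x_k(n)x_k^\top(n)\}$ is positive definite. The noise $z_k(n)$ is independent of $x_k(n)$, has a symmetric distribution, and has variance $\sigma_k^2>0$. The initial estimates are deterministic.

We normalize the tasks and the weight errors by

$$\theta=w^*/\sqrt\mu,\qquad v(n)=\big(w(n)-w^*\big)/\sqrt\mu,\qquad s_k=\sigma_k^2/2 .$$

To measure how strongly node $k$ is coupled to the others, we call a bounded function $\omega_k>0$ a *gauge* for node $k$ if, for all $u,v$ and $j\ge1$,

$$\omega_k(u+v)\le C(1+\|v\|^2)\,\omega_k(u),\qquad \|\nabla_k\phi\|^2\le C\omega_k,\qquad \|\nabla^j\nabla_k\phi\|\le C_j\omega_k .\tag{7}$$

The constant $1$ is a gauge for every potential. For (6), differentiation shows that another gauge is

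$$\omega_k(u)=\sum_{\ell\sim k}\big(1+\|u_k-u_\ell\|^2\big)^{-1}.\tag{8}$$

*Conventions.* The positive constants $C,c,\nu,\mu_0$ may depend on $N$, $L$, the distributions of regressors and noises, the potential, the gauge and the delays. **They never depend on $\mu$, $n$, $w^*$ or $w(0)$.** "Small $\mu$" means $\mu\le\mu_0$, and "large $n$" means

$$n\ge \frac C\mu\,\log\frac{2+\|w^*\|+\|w(0)\|}{\mu}.\tag{9}$$

By (7), $\omega_k(\theta)\ge c/(1+\|\theta\|^2)$. Hence, over a period of the form (9), a factor $(1-c\mu)^n$ falls below $\mu\,\omega_k(\theta)$. We use this to discard initial conditions, enlarging $C$ in (9) finitely many times.

A random quantity is $O(a)$ if its $L^p$ norms are at most $C_pa$. Products are handled by Hölder's inequality. Only finitely many $p$ are needed, so a single $\mu_0$ suffices. We write $E_n$ for the expectation given the data before time $n$.

### A. Stability and limiting distribution

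Fix a node $k$, and drop the indices $k$ and $n$ from $x,z,R,s,\Pi$. Let $G$ be the value of $\nabla_k\phi$ used in (5), and let $B=I_L-\mu xx^\top$. Equations (2) and (5) become

$$v_k(n+1)=Bv_k(n)+\sqrt\mu\,xz+\mu MG,\tag{10}$$

where $M=M(v_k(n))$ and

$$M(y)=\tfrac12\min\big\{(z-\sqrt\mu\,x^\top y)^2\|x\|^2,\ \mu^{-1/2}\big\}\,\Pi .\tag{11}$$

**Theorem 1:** *(Stability and convergence speed)* For every potential, every integer $p\ge1$, small $\mu$ (depending on $p$) and all $n\ge0$,

$$E\|v_k(n)\|^{2p}\le(1-c\mu)^n(1+\|v_k(0)\|^2)^p+C .\tag{12}$$

Moreover, if $w_k^{\rm nc}(n)$ is the non-cooperative iterate with the same data and initial value, then

$$E\|w_k(n)-w_k^{\rm nc}(n)\|^2\le C\mu\,\big(1+\|w_k(0)-w_k^*\|^4\big).\tag{13}$$

*Proof:* From (11),

$$\|M(y)\|\le z^2\|x\|^2+\min\{\mu\|x\|^4\|y\|^2,\mu^{-1/2}\}\le z^2\|x\|^2+\mu^{1/4}\|x\|^2\|y\| .\tag{14}$$

Let $y=v_k(n)$ and $\delta=v_k(n+1)-y$. Since $G$ is bounded,

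$$E_n\{y^\top\delta\}\le\mu\big(-\lambda_{\min}(R)\|y\|^2+C\|y\|+C\mu^{1/4}\|y\|^2\big),$$

$$\|\delta\|\le C(1+\|x\|^2)(1+z^2)(\sqrt\mu+\mu\|y\|).$$

For $F(y)=(1+\|y\|^2)^p$, Taylor's formula gives

$$F(y+\delta)\le F(y)+2p(1+\|y\|^2)^{p-1}y^\top\delta+C(1+\|y\|^2+\|\delta\|^2)^{p-1}\|\delta\|^2 .$$

Hence $E_nF(y+\delta)\le(1-c\mu)F(y)+C\mu$ for small $\mu$, which proves (12).

The difference $U(n)$ between $v_k(n)$ and a non-cooperative solution of (10) satisfies $U(n+1)=BU(n)+\mu MG$. As $B$ is independent of $U(n)$,

$$\|U(n+1)\|_{L^2}\le(1-c\mu)\|U(n)\|_{L^2}+\mu\|MG\|_{L^2}.\tag{15}$$

By (12) and the first bound in (14), $\|MG\|_{L^2}\le C(1+\mu\|v_k(0)\|^2)$. Taking $U(0)=0$ gives (13). ∎

By (13), the iterates follow those of non-cooperative LMS to within $O(\sqrt\mu)$ at all times. The gains below therefore do not come from a disguised reduction of the step size.

From now on $n$ is large, so that $v(n)=O(1)$ and its increments are $O(\sqrt\mu)$. With or without delays, the argument of $\nabla_k\phi$ in (5) is then $\theta+v(n)+O(\sqrt\mu)$. Writing $\omega=\omega_k(\theta)$, we obtain from (7) and (11)

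$$\begin{aligned}&G=\nabla_k\phi(\theta+v(n))+O(\sqrt\mu\,\omega),\qquad G=O(\sqrt\omega),\\ &M=O(1),\qquad E_nM=sR+O(\sqrt\mu).\end{aligned}\tag{16}$$

The last relation uses $E\{\|x\|^2\Pi\}=R$ and $0\le a-\min\{a,\mu^{-1/2}\}\le\sqrt\mu\,a^2$ for $a\ge0$.

Let $\gamma$ be the centered Gaussian law with covariance $\mathrm{diag}\{s_1I_L,\dots,s_NI_L\}$, and define

$$Z(\theta)=\int e^{\phi(\theta+v)}\gamma(dv),\qquad \pi_\theta(dv)=Z(\theta)^{-1}e^{\phi(\theta+v)}\gamma(dv).\tag{17}$$

Since $\phi$ is Lipschitz, the density of $\pi_\theta$ is at most $Ce^{-c\|v\|^2}$, uniformly in $\theta$. We write $\pi_\theta[\cdot]$ for the mean under $\pi_\theta$. Inside such means, derivatives of $\phi$ are evaluated at $\theta+v$.

**Lemma 1:** There is $\nu\in(0,1/2]$ such that, for small $\mu$, large $n$, and every smooth $F$ with $\|\nabla^jF(v)\|\le(1+\|v\|)^4$ for $0\le j\le4$,

$$\big|EF(v(n))-\pi_\theta[F]\big|\le C\mu^\nu .$$

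*Proof:* Consider the diffusion

$$dV_k=R_k\big(-V_k+s_k\nabla_k\phi(\theta+V)\big)dt+(2s_kR_k)^{1/2}dW_k ,$$

where the $W_k$ are independent Brownian motions, and let $P_t$ be its semigroup. Identifying $\pi_\theta$ with its density, the generator is

$$\mathcal Gf=\pi_\theta^{-1}\sum_ks_k\,\mathrm{div}_k(\pi_\theta R_k\nabla_kf),$$

so $\pi_\theta$ is invariant. The drift is a stable linear map plus a bounded term. Hence $E\|V(t)\|^p\le C_p(1+E\|V(0)\|^p)$ for all $t$.

We use the following result of Eberle [20, Cor. 2]. Let $dX=b(X)dt+dW$ with $b$ Lipschitz, and suppose that $(y-y')^\top(b(y)-b(y'))\le-\lambda\|y-y'\|^2$ whenever $\|y-y'\|\ge r_0$, where $\lambda>0$. Then the Wasserstein-1 distance between the laws of two solutions at time $t$ is at most $Ce^{-ct}$ times its initial value. The constants depend only on $\lambda$, $r_0$ and the Lipschitz constant.

In the coordinates $X_k=(2s_kR_k)^{-1/2}V_k$, our drift is $-R_kX_k$ plus a bounded Lipschitz term. The result thus applies uniformly in $\theta$.

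Let $T=J\mu$, with $J$ an integer and $T=c_0\log(1/\mu)+O(\mu)$. Start the diffusion from the law of $v(n-J)$. Then $V(T)$ can be coupled with $V'\sim\pi_\theta$ so that $E\|V(T)-V'\|\le Ce^{-cT}$. Both vectors have bounded moments, so the Cauchy–Schwarz inequality gives

$$\big|EP_TF(v(n-J))-\pi_\theta[F]\big|\le Ce^{-cT/2}.\tag{18}$$

Next, the noise of the diffusion is additive and its drift has bounded derivatives. The first four derivatives of its flow are therefore at most $Ce^{Ct}$. For $j\le J$, the function $f_j=P_{j\mu}F$ and its first four derivatives are thus at most $Ce^{CT}(1+\|v\|)^4$.

Apply (10) and (16) at all nodes with the gauge $1$. The conditional first and second moments of $v(m+1)-v(m)$ equal $\mu$ times the drift and the diffusion matrix, up to $O(\mu^{3/2})$. Its third absolute moment is $O(\mu^{3/2})$. By Taylor's formula and Dynkin's formula respectively, both $Ef_j(v(m+1))$ and $EP_\mu f_j(v(m))$ equal

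$$E(f_j+\mu\mathcal Gf_j)(v(m))+O(e^{CT}\mu^{3/2}).$$

Take $m=n-j-1$ and sum the differences over $0\le j<J$. The sum telescopes, and

$$\big|EF(v(n))-EP_TF(v(n-J))\big|\le CTe^{CT}\sqrt\mu .$$

Together with (18), this proves the lemma if $c_0$ is small enough. ∎

### B. Mean weight behavior analysis

Gaussian integration by parts gives

$$\pi_\theta[v_k]=s\,\pi_\theta[\nabla_k\phi]=s\nabla_k\log Z(\theta)=O(\sqrt\omega).\tag{19}$$

By (7), Lemma 1 applies to the entries of $c\,\nabla_k\phi(\theta+v)/\sqrt\omega$. With (16), this yields $E\{MG\}=R\,\pi_\theta[v_k]+O(\mu^\nu\sqrt\omega)$. Taking the expectation of (10),

$$Ev_k(n+1)-\pi_\theta[v_k]=(I_L-\mu R)\big(Ev_k(n)-\pi_\theta[v_k]\big)+O(\mu^{1+\nu}\sqrt\omega).$$

Iterating this contraction proves the following statement.

**Theorem 2:** *(Steady-state bias)* For every potential and gauge, small $\mu$ and large $n$,

$$Ev_k(n)=s_k\nabla_k\log Z(\theta)+O\big(\mu^\nu\sqrt{\omega_k(\theta)}\big).\tag{20}$$

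### C. Second-order behavior analysis

Extend the data to negative times, and let $Y(n)$ be the stationary solution of $Y(n+1)=BY(n)+\sqrt\mu\,xz$. Then $\zeta_k^{\rm nc}=\mu E\|Y(n)\|^2$. Theorem 1 with $\phi=0$ and Fatou's lemma give $Y(n)=O(1)$. The law of $Y(n)$ is symmetric, because $Y(n)$ changes sign with the noise sequence. By (15) and (16), for large $n$,

$$\|v_k(n)-Y(n)\|_{L^2}\le C\sqrt\omega .\tag{21}$$

Let $\Gamma(n)=E\{v_k(n)v_k^\top(n)\}-E\{Y(n)Y^\top(n)\}$. From (10),

$$\Gamma(n+1)=\mathcal T\Gamma(n)+\mu\big(X(n)+X^\top(n)\big)+O(\mu^2\omega),\tag{22}$$

with

$$\mathcal T\Gamma=E\{B\Gamma B\}=\Gamma-\mu(R\Gamma+\Gamma R)+O(\mu^2\|\Gamma\|),$$

$$X(n)=E\big\{(Bv_k(n)+\sqrt\mu\,xz)\,G^\top M\big\}.$$

The map $\mathcal T$ contracts the Frobenius norm by a factor $1-c\mu$. In particular, the equation $E\{YY^\top\}=\mathcal TE\{YY^\top\}+2\mu sR$ gives $\zeta_k^{\rm nc}=\mu s_kL\,(1+O(\mu))$.

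We need $X(n)$ with an error that is small compared with $\omega$, although $G$ may be of order $\sqrt\omega$. To this end, write

$$\nabla_k\phi(\theta+v)=g+\tilde g(v),\qquad g=\nabla_k\phi(\theta).$$

By (7), $\|g\|\le C\sqrt\omega$ and $\|\tilde g(v)\|\le C\omega(1+\|v\|)^3$. By (16), the contribution of $G-g$ to $X(n)$ is

$$sE\{v_k(n)\,\tilde g(v(n))^\top\}R+O(\sqrt\mu\,\omega).$$

The contribution of $g$ is $sE\{v_k(n)\}g^\top R+Ef(v_k(n))$, where for deterministic $y$

$$f(y)=E\big\{(By+\sqrt\mu\,xz)\,g^\top M(y)\big\}-s\,yg^\top R .$$

The function $f$ is odd, since $M(y)$ is invariant under $(y,z)\mapsto(-y,-z)$. Its derivative in a direction $e$ is, almost everywhere,

$$E\{Be\,g^\top M(y)\}-s\,eg^\top R+E\{(By+\sqrt\mu\,xz)\,g^\top\partial_eM(y)\}.$$

By (11), the Lipschitz function $M$ has derivative at most $\sqrt\mu\,|z-\sqrt\mu\,x^\top y|\,\|x\|^3$. As in (16), $\|EM(y)-sR\|\le C\sqrt\mu(1+\|y\|)^4$. Hence

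$$\|\nabla f(y)\|\le C\sqrt\mu\,\|g\|(1+\|y\|)^4 .$$

Now $Ef(Y(n))=0$ by symmetry. Therefore (21) and the Cauchy–Schwarz inequality give

$$Ef(v_k(n))=E\{f(v_k(n))-f(Y(n))\}=O(\sqrt\mu\,\omega).$$

Apply Theorem 2 to $Ev_k(n)$, and Lemma 1 to the entries of $c\,v_k\tilde g(v)^\top/\omega$. Collecting terms,

$$X(n)=\Xi R+O(\mu^\nu\omega),\qquad \Xi=s\,\pi_\theta[v_k]\,g^\top+s\,\pi_\theta[v_k\tilde g^\top]=s\,\pi_\theta[v_k\nabla_k\phi^\top].$$

Note that $\Xi=O(\omega)$ by (19). Define

$$\mathcal S_k\phi=\Delta_k\phi+\|\nabla_k\phi\|^2=e^{-\phi}\Delta_ke^{\phi}.$$

Integration by parts shows that

$$\Xi=\pi_\theta[v_kv_k^\top]-sI_L,\qquad \mathrm{trace}\,\Xi=s^2\pi_\theta[\mathcal S_k\phi]=s^2\,\Delta_kZ(\theta)/Z(\theta).\tag{23}$$

In particular $\Xi$ is symmetric, and (22) becomes

$$\Gamma(n+1)-\Xi=\mathcal T\big(\Gamma(n)-\Xi\big)+O(\mu^{1+\nu}\omega).$$

Thus $\Gamma(n)=\Xi+O(\mu^\nu\omega)$ for large $n$. Taking the trace proves the central formula of the paper.

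**Theorem 3:** *(Steady-state MSD)* For every potential and gauge, small $\mu$, all tasks and large $n$,

$$\Big|\,\zeta_k(n)-\zeta_k^{\rm nc}-\mu s_k^2\,\frac{\Delta_kZ(\theta)}{Z(\theta)}\Big|\le C\mu^{1+\nu}\,\omega_k(\theta).\tag{24}$$

The identity $\Delta_kZ/Z=\|\nabla_k\log Z\|^2+\Delta_k\log Z$ displays the bias-variance trade-off. The first term is the squared bias (20), and the second is the change in variance. The leading term in (24) is nonpositive for all tasks exactly when $Z$ is superharmonic in $\theta_k$.

## IV. COMPARISON WITH NON-COOPERATIVE LMS

We say that node $k$ *always benefits* if $\zeta_k(n)<\zeta_k^{\rm nc}$ for small $\mu$, all tasks, all initial values and large $n$. We say that it *can be harmed* if, for every small $\mu$, there are tasks for which $\liminf_n\zeta_k(n)>\zeta_k^{\rm nc}$. Theorem 3 gives two criteria.

- **(B)** If $\mathcal S_k\phi\le-c\,\omega_k$ for some gauge, then $\zeta_k(n)\le\zeta_k^{\rm nc}-c\mu\,\omega_k(\theta)$, so node $k$ always benefits. Indeed, (7) gives $\omega_k(\theta+v)\ge c\,\omega_k(\theta)/(1+\|v\|^2)$. Hence $\pi_\theta[\mathcal S_k\phi]\le-c\,\omega_k(\theta)$, which outweighs the error in (24).
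- **(H)** If $\Delta_kZ(\theta)>0$ for some $\theta$, then node $k$ can be harmed. It suffices to take $w^*=\sqrt\mu\,\theta$ and the gauge $1$.

### A. The inverse-square rule

Let $\beta_k=\sum_{\ell\sim k}\beta_{k\ell}$. Let $\lambda_\beta$ be the largest eigenvalue of the graph Laplacian with weights $\beta_{k\ell}$.

**Theorem 4:** *(Sharp threshold for beneficial cooperation)* Consider rule (5) with the potential (6), and in particular ATC diffusion LMS with the weights (4) when each $R_k$ is a multiple of the identity.

(a) If $\beta_k<\frac12-\frac1L$, then node $k$ always benefits, whatever the coefficients on the other links. For small $\mu$, all tasks and large $n$,

$$\zeta_k(n)\le\zeta_k^{\rm nc}-c\sum_{\ell\sim k}\frac{\mu^2}{\mu+\|w_k^*-w_\ell^*\|^2}.\tag{25}$$

(b) If $\beta_k>\frac12-\frac1L$, then node $k$ can be harmed.

(c) If the noise variances are equal and $\lambda_\beta<1-\frac2L$, then $\sum_k\zeta_k(n)<\sum_k\zeta_k^{\rm nc}$ for small $\mu$, all tasks and large $n$.

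*Proof:* The function $e^\phi$ is a product of powers of regularized pairwise distances, of the kind used for many-particle Hardy inequalities [21]. Let $b_{k\ell}=(\varepsilon+\|u_k-u_\ell\|^2)^{-1}$. Then

$$\nabla_k\phi=2L\sum_{\ell\sim k}\beta_{k\ell}b_{k\ell}(u_\ell-u_k),\qquad \Delta_k\phi=-2L\sum_{\ell\sim k}\beta_{k\ell}b_{k\ell}\big(L-2b_{k\ell}\|u_k-u_\ell\|^2\big).\tag{26}$$

(a) Since $b_{k\ell}\|u_k-u_\ell\|^2\le1$, the Cauchy–Schwarz inequality gives $\|\nabla_k\phi\|^2\le4L^2\beta_k\sum_{\ell\sim k}\beta_{k\ell}b_{k\ell}$. Therefore

$$\mathcal S_k\phi\le-4L^2\Big(\frac12-\frac1L-\beta_k\Big)\sum_{\ell\sim k}\beta_{k\ell}b_{k\ell}.\tag{27}$$

Criterion (B) with the gauge (8) yields (25).

(b) Take $\|\theta_k\|=r$ and $\theta_\ell=0$ for $\ell\ne k$. By (26), for each $v$,

$$\lim_{r\to\infty}r^2\mathcal S_k\phi(\theta+v)=4L^2\beta_k\Big(\beta_k-\frac12+\frac1L\Big)>0 .$$

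By (7) and (8), $r^2|\mathcal S_k\phi(\theta+v)|\le C(1+\|v\|^2)$. The uniform bound on the density of $\pi_\theta$ and dominated convergence give $\pi_\theta[\mathcal S_k\phi]>0$ for large $r$. Criterion (H) applies.

(c) Up to the factor $-2L$, the vector $\nabla\phi$ is the image of the link vectors $\sqrt{\beta_{k\ell}}\,b_{k\ell}(u_k-u_\ell)$ under the weighted incidence matrix. The squared norm of this matrix is $\lambda_\beta$. Hence

$$\sum_k\mathcal S_k\phi\le-4L^2\Big(1-\frac2L-\lambda_\beta\Big)\sum_{\text{links}}\beta_{k\ell}b_{k\ell}.\tag{28}$$

Sum (24) over $k$ and argue as in (B). ∎

For $L\ge3$, condition (a) can be met at all nodes of any graph. Choose $0<\beta<\frac12-\frac1L$, and let $\beta_{k\ell}$ be $\beta$ divided by the larger of the degrees of $k$ and $\ell$. The gain in (25) is then of the order of the MSD itself as soon as one neighboring task lies within a distance of order $\sqrt\mu$. The next statement gives its size.

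**Corollary 1:** *(Size of the gain)* Suppose that (a) holds at every node, or that the assumptions of (c) hold. Fix the tasks. As $n\to\infty$ and then $\mu\to0$, every limit point of $\frac1N\sum_k\zeta_k(n)/\zeta_k^{\rm nc}$ is within $C'\varepsilon$ of

$$1-\frac1N\sum_k\ \sum_{\ell\sim k:\ w_\ell^*=w_k^*}\beta_{k\ell},\tag{29}$$

where $C'$ does not depend on $\varepsilon$.

*Proof:* By (23) and (24), it suffices to study $(NL)^{-1}\sum_k\pi_\theta[\|v_k\|^2]/s_k$. With $u=\theta+v$, integration by parts shows that this quantity equals

$$1+\frac{\pi_\theta[v^\top\nabla\phi]}{NL}=1-\frac2N\sum_{\text{links}}\beta_{k\ell}\,\pi_\theta\big[b_{k\ell}(v_k-v_\ell)^\top(u_k-u_\ell)\big].$$

If $w_k^*\ne w_\ell^*$, the last mean tends to zero with $\mu$, because $\|\theta_k-\theta_\ell\|\to\infty$. Otherwise it equals $1-\varepsilon\pi_\theta[b_{k\ell}]$. Finally, (23) gives $\pi_\theta[\mathcal S_k\phi]\ge-L/s_k$. Thus (27) or (28) bounds $\pi_\theta[b_{k\ell}]$ independently of $\varepsilon$. ∎

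For example, suppose that all tasks coincide. On a regular graph, the ratio can be brought arbitrarily close to $\frac12+\frac1L$ by a rule from which every node always benefits. On a complete graph with equal noise variances, it can be brought arbitrarily close to $\frac1N+\frac2L(1-\frac1N)$ under the network-level guarantee (c).

### B. Filters of length one and two

**Theorem 5:** *(Impossibility for short filters)* Let $L\le2$, and let $\phi$ be any potential. Every node $k$ for which $\nabla_k\phi$ is not identically zero can be harmed.

*Proof:* Suppose that node $k$ cannot be harmed. By (H), the positive function $Z$ is superharmonic in $\theta_k$. Positive superharmonic functions on $\mathbb R$ and $\mathbb R^2$ are constant. Hence $\int\nabla_ke^\phi(\theta+v)\,\gamma(dv)=0$ for all $\theta$.

After the change of variable $u=\theta+v$, this says that the Laplace transform of the measure $\nabla_ke^\phi(u)\,\gamma(du)$ vanishes everywhere. The transform converges everywhere, since $\nabla_ke^\phi$ grows at most exponentially. By uniqueness of the transform, $\nabla_k\phi\equiv0$. ∎

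The simulations in [2] use $L=2$. In that setting, no rule of the form (5) removes the risk of negative transfer at a cooperating node.

### C. Matching the best clustering

Under condition (a), the gain (29) is below 3 dB. We now show that this limit is not inherent in protecting each node.

Assume $\sigma_k^2=\sigma^2$ for all $k$. For a partition $\mathcal P$ of the nodes, let $\bar w_S^*$ be the mean task of block $S$, and define

$$\zeta(\mathcal P)=\frac{|\mathcal P|}{N}\cdot\frac{\mu\sigma^2L}2+\frac1N\sum_{S\in\mathcal P}\sum_{k\in S}\|w_k^*-\bar w_S^*\|^2 .\tag{30}$$

For a common regressor covariance, this is the small step-size network MSD of diffusion LMS with uniform averaging inside each block. Its two terms are the variance and the squared bias studied in [2].

**Theorem 6:** *(Oracle inequality without negative transfer)* Let $L\ge8$, and assume a known common noise variance $\sigma^2$. Assume that each node receives all the $\psi_\ell$, directly or with fixed delays. There is a potential, depending only on $N$, $L$ and $\sigma^2$, such that every node always benefits and, for small $\mu$, all tasks and large $n$,

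$$\frac1N\sum_k\zeta_k(n)\le\min_{\mathcal P}\zeta(\mathcal P)+\frac{2\log(NL)+12}{L}\cdot\frac{\mu\sigma^2L}2 .\tag{31}$$

No separation between the tasks is required, and the remainder is a vanishing fraction of the non-cooperative MSD when $L\gg\log N$. The proof mixes superharmonic functions over several targets, as in George's multiple shrinkage [22]. It bounds the risk of the mixture in the spirit of Leung and Barron [23]. Here, in addition, the mixture must be superharmonic in each node separately.

*Proof:* We construct the potential for $s_k=1$. The general case follows by using $\phi(u/\sqrt s)$ with $s=\sigma^2/2$, which replaces $\theta$ by $\theta/\sqrt s$ and multiplies second moments by $s$.

*Step 1: construction.* For $y\in\mathbb R^L$, let

$$\kappa_t(y)=t^{-L/2}e^{-\|y\|^2/2t},\qquad K(y)=\int_{1/L}^\infty\kappa_t(y)\,dt .$$

Put $H_S=1$ if $|S|=1$. If $|S|=m\ge2$, put

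$$H_S(u)=e^{(m-1)L/2}\Big(\frac m{2\pi}\Big)^{L/2}\int_{\mathbb R^L}\prod_{k\in S}K(u_k-y)\,dy .$$

Let $\phi_0$ be the potential (6) on the complete graph, with $\varepsilon=1$ and $\beta_{k\ell}=1/(4N)$. For some $\eta\in(0,1)$ to be chosen, define

$$H=\sum_{\mathcal P}\prod_{S\in\mathcal P}H_S,\qquad \phi=(1-\eta)\log H+\eta\,\phi_0 .\tag{32}$$

*Step 2: gauge.* The function $K$ is bounded, and $\kappa_t*\kappa_{t'}=(2\pi)^{L/2}\kappa_{t+t'}$. For distinct $k,\ell\in S$, it follows that

$$H_S(u)\le C\int_{2/L}^\infty t\,\kappa_t(u_k-u_\ell)\,dt\le\frac C{1+\|u_k-u_\ell\|^2}.\tag{33}$$

The last bound holds because $(1+\|y\|^2)\,t\kappa_t(y)\le Ct^{2-L/2}$ and $L\ge8$.

For $t\ge1/L$ we have $\|\nabla^j\kappa_t\|\le C_j\kappa_{2t}$. Hence $\|\nabla^jK\|\le C_jK$, and likewise for $H_S$ and $H$. Thus $\log H$ is a potential.

Let $\omega_k$ be (8) for the complete graph. A partial derivative of $H$ that involves $u_k$ only receives contributions from partitions in which the block $S$ of $k$ has $|S|\ge2$. For a given $S$, the sum over the partitions of the remaining nodes is at most $H$, because $S$ can be split into singletons. By (33), such a derivative is at most $C\omega_kH$.

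Each derivative of $\nabla_k\log H$, including order zero, is a sum of products of bounded ratios $\partial^aH/H$. In each product, at least one ratio involves $u_k$. These derivatives are therefore at most $C\omega_k$, so $\omega_k$ is a gauge for $\log H$ and for $\phi$.

*Step 3: every node benefits.* Since $\Delta\kappa_t=2\partial_t\kappa_t$, we have $\Delta K=-2\kappa_{1/L}<0$. In each term of $H$, the variable $u_k$ occurs in at most one factor $K$. Hence $\Delta_kH\le0$. The expression $\mathcal S_k\phi$ is convex in $\phi$, so (27) gives

$$\mathcal S_k\phi\le(1-\eta)\,\Delta_kH/H+\eta\,\mathcal S_k\phi_0\le-c\,\omega_k .$$

Criterion (B) applies.

*Step 4: mixture representation.* Let $Z^H$ and $\pi^H_\theta$ be given by (17) for the potential $\log H$. Gaussian smoothing turns $\kappa_t$ into $\kappa_{t+1}$. So $Z^H$ has the same form as $H$, with $t$ ranging over $[1+1/L,\infty)$.

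For a block of size $m\ge2$, let $p_k=1/t_k\le1$, and define

$$\Lambda_S=\mathrm{diag}(p)-\frac{pp^\top}{\sum_kp_k},\qquad D_S=\frac{m\prod_kp_k}{\sum_kp_k}.$$

The matrix $\Lambda_S$ is a graph Laplacian of rank $m-1$, and $0\preceq\Lambda_S\preceq I$. By the matrix determinant lemma, each of its principal minors of order $m-1$ equals $\prod_kp_k/\sum_kp_k$. Thus $D_S$ is the product of its nonzero eigenvalues. Completing the square gives

$$\Big(\frac m{2\pi}\Big)^{L/2}\int\prod_{k\in S}\kappa_{t_k}(\theta_k-y)\,dy=D_S^{L/2}e^{-Q_S/2},$$

where

$$Q_S=\theta_S^\top(\Lambda_S\otimes I_L)\theta_S=\min_y\sum_{k\in S}p_k\|\theta_k-y\|^2 .$$

Let $\xi$ consist of a partition $\mathcal P$ and of values $t_k\ge1+1/L$ for the nodes that are not singletons. Let $d\xi$ denote summation over $\mathcal P$ and integration over these $t_k$. Let $\Lambda$ be block diagonal with blocks $\Lambda_S$, and zero on singletons. With $D=\prod_SD_S$ and $Q=\sum_SQ_S$ over the other blocks,

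$$Z^H(\theta)=e^{NL/2}\int\Omega(\xi)\,d\xi,\qquad \Omega=e^{-|\mathcal P|L/2}D^{L/2}e^{-Q/2}.$$

Let $\langle\cdot\rangle$ be the mean under the probability law proportional to $\Omega\,d\xi$. By (23) and $\Lambda^2\preceq\Lambda$,

$$\pi^H_\theta[\|v\|^2]=\big\langle NL-L\,\mathrm{trace}\,\Lambda+\|(\Lambda\otimes I_L)\theta\|^2\big\rangle\le\langle\rho\rangle,\qquad \rho=L(N-\mathrm{trace}\,\Lambda)+Q .\tag{34}$$

*Step 5: risk of the mixture.* Applying $\log\lambda\le\lambda-1$ to the $N-|\mathcal P|$ nonzero eigenvalues of $\Lambda$ gives $\log D\le\mathrm{trace}\,\Lambda-N+|\mathcal P|$. Use this bound on the factor $D^{(L-8)/2}$ of $\Omega$. We obtain

$$\Omega\le e^{4N}D^4e^{-\rho/2}.$$

By the arithmetic-geometric mean inequality, $D_S\le\prod_kp_k^{1-1/m}\le\prod_kt_k^{-1/2}$. There are at most $N^N$ partitions, and $\int_1^\infty t^{-2}dt=1$. Hence

$$\int\Omega\,e^{\rho/2}d\xi\le e^{4N}N^N.\tag{35}$$

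Now fix any partition $\mathcal P$, and let

$$A(\mathcal P)=|\mathcal P|L+\sum_{S\in\mathcal P}\sum_{k\in S}\|\theta_k-\bar\theta_S\|^2 .$$

Restrict each $t_k$ to $[1+1/L,\,1+2/L]$. On this set $D\ge\prod_kp_k$, so that $D^{L/2}\ge e^{-N}$. Also $Q\le A(\mathcal P)-|\mathcal P|L$. Hence

$$\int\Omega\,d\xi\ge L^{-N}e^{-N}e^{-A(\mathcal P)/2}.\tag{36}$$

Jensen's inequality and (34)–(36) give

$$\pi^H_\theta[\|v\|^2]\le2\log\langle e^{\rho/2}\rangle\le A(\mathcal P)+2N\log(NL)+10N .\tag{37}$$

*Step 6: conclusion.* The density of $\pi_\theta$ with respect to $\pi^H_\theta$ is proportional to $e^{\eta(\chi(\theta+v)-\chi(\theta))}$, where $\chi=\phi_0-\log H$ is Lipschitz. The Gaussian tail bound on $\pi^H_\theta$ then shows that the two means of $\|v\|^2$ differ by at most $C\eta$, uniformly in $\theta$. Here $C$ depends only on $N$ and $L$. Choose $\eta$ so that $C\eta\le N$.

By (23) and (24), $\sum_k\zeta_k(n)/\mu\le\pi_\theta[\|v\|^2]+N$ for small $\mu$. With (37),

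$$\sum_k\zeta_k(n)/\mu\le A(\mathcal P)+2N\log(NL)+12N .$$

Undoing the normalization and minimizing over $\mathcal P$ yields (31). ∎

The calculation of Step 4, with $t_k\ge1/L$, also shows that $H$ is a mixture of functions $e^{-u^\top(\Lambda\otimes I_L)u/2}$ with bounded graph Laplacians $\Lambda$. Thus $\nabla_k\phi(u)$ is a combination of the differences $u_\ell-u_k$ with bounded nonnegative coefficients. On a complete graph with $\Pi_k=I_L/L$, rule (32) is therefore again an ATC diffusion LMS (3) with convex weights for small $\mu$.

## V. CONCLUSION AND PERSPECTIVES

For small step sizes, the bias-variance trade-off of diffusion LMS re-weighted by a potential is governed at each node by the sign of a Laplacian. When $L\ge3$, a simple one-hop rule makes this sign favorable at all nodes and for all tasks. When $L\le2$, no rule of the class does so at any cooperating node. For long filters, a known common noise variance and network-wide forwarding, the guarantee at each node is compatible with nearly the performance of the best clustering.

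Several limitations remain. The threshold $\mu_0$ and the constant in (9) are independent of the tasks, but we have not quantified their dependence on $N$, $L$ and the potential. Theorem 4 leaves the boundary case $\beta_k=\frac12-\frac1L$ open for $L\ge3$, and Theorem 5 does not cover rules that do not derive from a potential. Theorem 6 is an existence result, since (32) sums over all partitions. Natural next steps are an efficient one-hop rule satisfying a bound like (31), and extensions to drifting tasks and temporally correlated regressors.
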